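# A Short Proof of Universal Approximation for Visual Autoregressive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Visual Autoregressive (VAR) transformers grow an image from one token by alternating interpolation with transformer blocks. Chen, Li, Liang, Shi and Song derive the universality of these models from a universality theorem for ordinary transformers, which they apply at every scale. We give a direct and self-contained proof. Interpolation already delivers the input to every position, so only one token-wise map has to be approximated. We cut the domain of this map into small caps and translate each cap to its target with one two-neuron layer. The proof uses no contextual mapping, no quantization network and no propagation of errors across scales. It gives arbitrary accuracy for every continuous target. Adding one averaging attention head extends it to image-to-image functions.

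## 1 Introduction

Transformers [VSP+17] are now a standard tool for generating images. The Visual Autoregressive (VAR) transformer [TJY+24] does this from coarse to fine: it starts with a single token, and at each scale it enlarges the current token map and applies a transformer block.

Chen, Li, Liang, Shi and Song [CLL+25] asked which maps such a model can approximate. Their main result, Theorem 5.6, concerns compositions $f_r\circ g_r\circ\cdots\circ f_1\circ g_1$ of Lipschitz maps in which each $g_i$ is close to an interpolation. They approximate each $f_i$ using a theorem of [HWG+24], and combine the errors through three perturbation lemmas. Most of the work lies in the imported theorem. Its proof quantizes the input, shows that softmax attention separates all quantized contexts, and then memorizes an output for each context.

This raises two questions.

1. **Is any analysis of attention needed?** The input is one token, so there is no context to recover.
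2. **Can the remaining work be done from scratch?** The feed-forward layers have only four neurons and no spare channels, so the classical theorem on wide networks does not apply.

We answer both, with the following contributions.

- **A peeling argument for feed-forward layers (see Lemma 4.1).** Residual layers with two neurons approximate every continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^d$ in $L^\alpha$. The proof is one greedy construction followed by bounded convergence.
- **Universality of VAR transformers (see Theorem 5.1 and Corollary 5.3).** One application of the lemma gives the theorem of [CLL+25]. The target need not factor across scales, and the error has no interpolation term and no exponential factor. For Lipschitz targets with $n$ output tokens we use $O(\epsilon^{-2d})$ layers, against the $O(\epsilon^{-dn})$ quoted there.
- **Image-to-image universality (see Theorem 6.1).** Two applications give the one-layer, one-head statement in the abstract of [CLL+25], for injective interpolation. The main theorem does not depend on this extension.

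We make one convention explicit: blocks may add a positional embedding. The VAR model of [TJY+24] has one, but the formulas of [CLL+25] do not display it. Without it, both the lemma they import and the universality claim are false (Appendix A.1).

**Roadmap.** Section 2 discusses earlier proofs and the origin of our ideas. Section 3 fixes the model. Section 4 proves the peeling lemma, and Section 5 deduces the main theorem. Section 6 treats image inputs, and Section 7 concludes. Appendix A compares the conventions in detail.

## 2 Related Work

**Universality of Transformers.** The scheme of quantization, contextual mapping and memorization is due to [YBR+20]. It was reduced to one attention layer in [KS24] and adapted to prompt tuning in [HWG+24]. Later proofs simplify the role of attention. Jiao et al. [JLS+25] show that averaging suitably encoded tokens is enough. De Feo [dF26] realizes shallow networks exactly inside transformers with additional channels, and then imports the classical density theorems. Our main proof needs no encoding, no additional channel and no imported density theorem for networks. From [YBR+20] we take two devices: sending different positions to disjoint regions, and moving tokens to their targets one layer at a time.

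**Narrow Networks.** Density statements like Lemma 4.1 are known. Lin and Jegelka [LJ18] treat scalar targets with one neuron per residual layer, by a grid construction and an induction on the dimension. Zhou, Zhou and Yang [ZZY26] study how many channels such networks need. Our contribution here is the short proof. The closest idea is that of Hanin and Sellke [HS17], who extend an approximation across one small corner at a time and hold the output in extra channels. Rojas [Roj03] uses successive half-space cuts for classification. That a thin cap at a farthest point has small diameter is a classical observation from the theory of dentable sets. We combine it with the remark that all these cuts miss a central ball, so the outputs can be stored there without extra channels.

## 3 Preliminary

Section 3.1 sets up notation. Section 3.2 describes interpolation, and Section 3.3 describes the blocks and the full model.

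### 3.1 Notations

Write $[n]=\{1,\dots,n\}$. Tokens are row vectors in $\mathbb R^d$, where $d\ge1$, and $e_1=(1,0,\dots,0)$. A token map with $n$ tokens is a matrix $Z\in\mathbb R^{n\times d}$ with rows $Z_k$. A function of one token acts on such a matrix row by row. We use $|\cdot|$ for the Euclidean and Frobenius norms.

Throughout, $1\le\alpha<\infty$. For a Borel probability measure $\mu$ on a compact set $\Omega$, put
$$\|G\|_{\alpha,\mu}:=\Big(\int_\Omega |G|^\alpha\,\mathrm d\mu\Big)^{1/\alpha}.$$
Lebesgue measure on the unit cube gives the norm that [CLL+25] takes from [HWG+24], up to a constant depending only on the dimensions.

**Fact 3.1.** Let $Z:\Omega\to\mathbb R^{n\times d}$ be Borel, and let $\nu$ be the law of a uniformly chosen row of $Z(x)$ for $x\sim\mu$. Then every token-wise Borel map $G$ satisfies $\|G\circ Z\|_{\alpha,\mu}\le n\|G\|_{\alpha,\nu}$.

*Proof.* Integrate the inequality $|G(Z)|^\alpha\le(\sum_k|G(Z_k)|)^\alpha\le n^{\alpha-1}\sum_k|G(Z_k)|^\alpha$. ∎

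### 3.2 Up-Interpolation Layers

Scale $i$ has $n_i=h_iw_i$ tokens, with $n_0=1$ and $n:=n_r$. As in [CLL+25, Section 3.2], interpolation is multiplication by a matrix.

**Definition 3.2 (Up-Interpolation).** The up-interpolation layers are maps $Z\mapsto\Phi_iZ$ with $\Phi_i\in\mathbb R^{n_i\times n_{i-1}}$ for $i\in[r]$. We require only that the column vector $a:=\Phi_r\cdots\Phi_1\in\mathbb R^n$ have no zero entry.

This condition says that every output position receives the input. It holds in both standard cases, where all $a_k$ are in fact positive.

- Every row of every $\Phi_i$ sums to one, as in normalized bicubic interpolation.
- The entries are nonnegative, as for the kernels of [CLL+25, Definition 3.1], and no row vanishes.

We regard the $\Phi_i$ as fixed in advance.

### 3.3 VAR Transformer Blocks

**Definition 3.3 (Feed-Forward Layer).** A layer with $c$ neurons is a token-wise map
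$$z\mapsto z+b+\sum_{s=1}^c \mathsf{ReLU}(\langle u_s,z\rangle+\beta_s)\,v_s,\qquad b,u_s,v_s\in\mathbb R^d,\quad \beta_s\in\mathbb R.$$
A *stack of width $c$* is a finite, possibly empty, composition of such layers.

**Definition 3.4 (Attention Layer).** With the softmax taken row by row, an attention layer with one head of size one is
$$\mathsf{Attn}(Z):=Z+\mathsf{Softmax}\big(ZW_Q(ZW_K)^\top\big)ZW_VW_O,$$
where $W_Q,W_K,W_V\in\mathbb R^{d\times1}$ and $W_O\in\mathbb R^{1\times d}$.

**Definition 3.5 (VAR Transformer).** A *block of width $c$* is a map $\tau(Z)=N_2\circ\mathsf{Attn}\circ N_1(Z+E)$, where

- $N_1$ and $N_2$ are stacks of width $c$;
- $E$ is a constant matrix, the positional embedding.

A *VAR transformer of width $c$* is a map $\tau_{\mathsf{VAR}}=\tau_r\circ\Phi_r\circ\cdots\circ\tau_1\circ\Phi_1$ in which each $\tau_i$ is such a block.

With $c=4$, this is the model built in the proof of [CLL+25, Theorem 5.6] from the class $\mathcal T_A^{1,1,4}$. Width two is a special case of width four. A block whose parameters all vanish is the identity.

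## 4 Two-Neuron Feed-Forward Layers are Universal

Section 4.1 contains the only lemma needed for the main theorem. Section 4.2 records a classical substitute, which gives uniform error when one layer may be wide.

### 4.1 Peeling Caps

**Lemma 4.1 (Peeling).** Suppose the following.

- $S\subset\mathbb R^d$ is compact, and $\nu$ is a Borel probability measure on $S$.
- $F:S\to\mathbb R^d$ is continuous, and $\epsilon>0$.

Then some stack $N$ of width two satisfies $\|N-F\|_{\alpha,\nu}\le\epsilon$.

*Proof.* Let $M:=\max_S|F|$. The first layer can translate $S$, so we may assume that $|z|\ge M+2$ on $S$. By uniform continuity, choose $\delta\in(0,1]$ such that
$$|F(p)+z-p-F(z)|\le\epsilon/2\qquad\text{whenever } z,p\in S \text{ and } |z-p|\le\delta. \tag{1}$$

**Step 1: cut $S$ into caps.** Put $S_1:=S$. While the compact set $S_j$ is nonempty, let $p_j$ be a point of $S_j$ of largest norm, and set
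$$\ell_j(z):=\langle z-p_j,p_j\rangle+\delta^2/2,\qquad S_{j+1}:=\{z\in S_j:\ell_j(z)\le0\}.$$
For $i>j$ we have $\ell_j(p_i)\le0$, so Cauchy–Schwarz gives $|p_i-p_j|\ge\delta^2/(2|p_1|)$. Since $S$ is bounded, the process stops after finitely many steps, say $J$. The caps $C_j:=S_j\setminus S_{j+1}$ therefore partition $S$. For $z\in C_j$,
$$|z-p_j|^2=|z|^2-|p_j|^2-2\langle z-p_j,p_j\rangle<\delta^2, \tag{2}$$
where the first step expands the square, and the second uses $|z|\le|p_j|$ and $\ell_j(z)>0$.

**Step 2: translate each cap.** Let $\rho(s):=\mathsf{ReLU}(s)-\mathsf{ReLU}(s-1)$. This function takes values in $[0,1]$, vanishes for $s\le0$, and equals $1$ for $s\ge1$. For $t>0$, define two-neuron layers and their composition by
$$L_j(z):=z+\rho\big(t\,\ell_j(z)\big)\,\big(F(p_j)-p_j\big),\qquad N^t:=L_J\circ\cdots\circ L_1.$$
Fix $z\in C_j$ and let $t\ge1/\ell_j(z)$.

- The layers with $i<j$ fix $z$, because $\ell_i(z)\le0$.
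- Layer $j$ sends $z$ to $y:=F(p_j)+z-p_j$.
- The layers with $i>j$ fix $y$. Indeed, (2) gives $|y|\le M+1\le|p_i|-1$, so $\ell_i(y)\le|p_i|(|y|-|p_i|)+1/2<0$.

Thus $N^t(z)=y$ for all large $t$, and $|y-F(z)|\le\epsilon/2$ by (1) and (2). Also, $|N^t(z)-z|\le\sum_j|F(p_j)-p_j|$ for all $z$ and $t$. Bounded convergence gives $\lim_{t\to\infty}\|N^t-F\|_{\alpha,\nu}\le\epsilon/2$, so any large $t$ works. ∎

**Remark 4.2 (Depth).** The separation of the $p_j$ and a volume comparison give $J\le(1+4|p_1|^2/\delta^2)^d$. If $F$ is $\Lambda$-Lipschitz, then $\delta=\min\{1,\epsilon/(2+2\Lambda)\}$ satisfies (1). The stack then has $O(\epsilon^{-2d})$ layers as $\epsilon\to0$.

### 4.2 One Wide Layer

The next statement and its proof are classical; see [Pin99].

**Lemma 4.3.** For $S$, $F$ and $\epsilon$ as in Lemma 4.1, a single layer $N$ with sufficiently many neurons satisfies $\sup_S|N-F|\le\epsilon$.

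*Proof.* The functions $e^{\langle u,z\rangle}$ span an algebra that contains the constants and separates points. By Stone–Weierstrass, their span approximates each coordinate of $F(z)-z$ uniformly on $S$. On a bounded interval, $e^s$ is a uniform limit of piecewise linear interpolants. Each interpolant is a constant plus a linear combination of functions $\mathsf{ReLU}(s+\beta)$. Substitute $s=\langle u,z\rangle$. ∎

## 5 Universality of VAR Transformer

Section 5.1 proves universality for all continuous targets. Section 5.2 specializes it to the statement of [CLL+25].

### 5.1 Continuous Targets

**Theorem 5.1 (Universality of VAR Transformer).** Suppose the following.

- $\Phi_1,\dots,\Phi_r$ are as in Definition 3.2, with $r\ge1$.
- $\Omega\subset\mathbb R^d$ is compact, and $\mu$ is a Borel probability measure on $\Omega$.
- $f:\Omega\to\mathbb R^{n\times d}$ is continuous, and $\epsilon>0$.

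Then:

- **Part 1.** Some VAR transformer of width two satisfies $\|\tau_{\mathsf{VAR}}-f\|_{\alpha,\mu}\le\epsilon$. If $f$ is Lipschitz, $O(\epsilon^{-2d})$ feed-forward layers suffice, with a constant depending on $f$, $\Omega$ and $a$.
- **Part 2.** Some VAR transformer with a single, sufficiently wide, feed-forward layer satisfies $\sup_\Omega|\tau_{\mathsf{VAR}}-f|\le\epsilon$.

*Proof.* Let $\tau_1,\dots,\tau_{r-1}$ be the identity. In the last block, take $W_O=0$, $N_1$ empty and $N_2=N$. Then
$$\tau_{\mathsf{VAR}}(x)=N(Z(x)),\qquad\text{where } Z(x)_k=a_kx+E_k.$$
Choose the rows $E_k$ so far apart that the compact sets $a_k\Omega+E_k$ are pairwise disjoint, and let $S$ be their union. Since $a_k\ne0$, the formula
$$F(a_kx+E_k):=f(x)_k$$
defines a continuous map $F:S\to\mathbb R^d$. By construction,
$$\tau_{\mathsf{VAR}}-f=(N-F)\circ Z.$$

For Part 1, take $N$ from Lemma 4.1 with accuracy $\epsilon/n$ and the measure $\nu$ of Fact 3.1. That fact gives the required bound. If $f$ is Lipschitz, then so is $F$, because $F$ is bounded and the $n$ pieces of $S$ are a positive distance apart. Remark 4.2 then gives the depth.

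For Part 2, take $N$ from Lemma 4.3 with accuracy $\epsilon/n$. ∎

### 5.2 Compositional Targets

**Assumption 5.2 ([CLL+25, Assumption 5.2]).** The target is $f_{\mathrm{word2img}}=f_r\circ g_r\circ\cdots\circ f_1\circ g_1$, where for each $i\in[r]$:

- $f_i:\mathbb R^{n_i\times d}\to\mathbb R^{n_i\times d}$ is $K_{1,i}$-Lipschitz;
- $g_i:\mathbb R^{n_{i-1}\times d}\to\mathbb R^{n_i\times d}$ is Lipschitz and lies within $\epsilon_{1,i}\ge0$ of an up-interpolation layer.

**Corollary 5.3 ([CLL+25, Theorem 5.6]).** Let $f_{\mathrm{word2img}}$ satisfy Assumption 5.2, let $K_2>2$, and let $\epsilon_{2,1},\dots,\epsilon_{2,r}>0$ be arbitrary. Then some VAR transformer of width four satisfies
$$\|\tau_{\mathsf{VAR}}-f_{\mathrm{word2img}}\|_{\alpha,\mu}\le K_2^{\,r}\,(K_{1,i}\epsilon_{1,i}+\epsilon_{2,i})\qquad\text{for every } i\in[r].$$
With unrestricted width, the same bound holds uniformly on $\Omega$.

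*Proof.* The target is continuous. Apply Theorem 5.1 with $\epsilon=\min_i\epsilon_{2,i}$. ∎

In [CLL+25] the exponent, which counts the composed stages, is written $n$, and the index $i$ is left free. The proof above covers every nonnegative exponent and every $i$.

## 6 Universality for Image-to-Image Functions

When the input has several tokens, the positions must exchange information. One sum is enough. We use the digit coding of sets from [ZKR+17] and compute the sum by uniform attention, as in [JLS+25].

**Theorem 6.1.** Suppose the following.

- $\Phi\in\mathbb R^{n\times m}$ has rank $m$.
- $\Omega\subset\mathbb R^{m\times d}$ is compact, and $\mu$ is a Borel probability measure on $\Omega$.
- $f:\Omega\to\mathbb R^{n\times d}$ is continuous, and $\epsilon>0$.

Then a single block $\tau$ of width two satisfies $\|\tau\circ\Phi-f\|_{\alpha,\mu}\le\epsilon$.

*Proof.* Put $Z(X):=\Phi X+E$, with $E$ chosen so that the compact sets $T_k:=\{Z(X)_k:X\in\Omega\}$ are pairwise disjoint. The map $Z$ is continuous and injective on $\Omega$, so $f\circ Z^{-1}$ is uniformly continuous.

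Partition each $T_k$ into finitely many Borel cells, and number all the cells by distinct positive integers. Let $j_k(X)$ be the number of the cell containing $Z(X)_k$. Take the cells so small that $|f(X)-f(X')|\le\epsilon/3$ whenever $X$ and $X'$ have the same tuple $(j_1,\dots,j_n)$.

Let $Q:=3^je_1$ on cell $j$. Choose $W_Q=W_K=0$, $W_V=e_1^\top$ and $W_O=ne_1$. Then row $k$ of $Y(X):=\mathsf{Attn}(Q(Z(X)))$ is
$$Y(X)_k=\Big(3^{j_k}+\sum_{l=1}^n3^{j_l}\Big)e_1.$$
In base three, this coefficient has the digit $2$ in place $j_k$, the digit $1$ in the other places $j_l$, and zeros elsewhere. Each cell belongs to one position, so the coefficient determines both $k$ and the tuple.

Choose a representative $X^*$ for each tuple that occurs, and set $G(Y(X)_k):=f(X^*)_k$. This defines a map $G$ on a finite set, and $|G\circ Y-f|\le\epsilon/3$ on $\Omega$.

Lemma 4.1 and Fact 3.1 give a stack $N_2$ of width two with $\|(N_2-G)\circ Y\|_{\alpha,\mu}\le\epsilon/3$. Our attention layer is linear, so $N_2\circ\mathsf{Attn}$ is globally $\Lambda$-Lipschitz for some $\Lambda>0$.

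Continuous maps on $\bigcup_kT_k$ are dense in $L^\alpha$ for every Borel probability measure. Hence the conclusion of Lemma 4.1 also holds for $Q$. With Fact 3.1, it gives a stack $N_1$ of width two with $\|(N_1-Q)\circ Z\|_{\alpha,\mu}\le\epsilon/(3\Lambda)$. The resulting block satisfies
$$
\begin{aligned}
\|\tau\circ\Phi-f\|_{\alpha,\mu}
&\le\Lambda\|(N_1-Q)\circ Z\|_{\alpha,\mu}+\|(N_2-G)\circ Y\|_{\alpha,\mu}+\|G\circ Y-f\|_{\alpha,\mu}\\
&\le\epsilon,
\end{aligned}
$$
where the first step uses the triangle inequality and the Lipschitz bound, and the second adds the three estimates. ∎

The rank condition cannot be dropped in general, since $\tau\circ\Phi$ cannot distinguish inputs with the same image under $\Phi$. The case $\Phi=I$ proves [CLL+25, Lemma 5.1] in the form used there, with the block depending on the target.

## 7 Conclusion

The universality of VAR transformers reduces to approximating one map from $\mathbb R^d$ to $\mathbb R^d$. Interpolation copies the input, the positional embedding separates the copies, and two-neuron layers move small caps to their targets. Attention enters only when the input has several tokens, and then one uniform average suffices.

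## References

[CLL+25] Y. Chen, X. Li, Y. Liang, Z. Shi and Z. Song. Universal approximation of visual autoregressive transformers. arXiv:2502.06167, 2025.

[dF26] F. de Feo. Approximation theory for transformers. arXiv:2612.28866, 2026.

[FHP26] T. Furuya, M. V. de Hoop and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.

[HS17] B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[HWG+24] J. Y.-C. Hu, W.-P. Wang, A. Gilani, C. Li, Z. Song and H. Liu. Fundamental limits of prompt tuning transformers: Universality, capacity and efficiency. arXiv:2411.16525, 2024.

[JLS+25] Y. Jiao, Y. Lai, D. Sun, Y. Wang and B. Yan. Approximation bounds for transformer networks with application to regression. arXiv:2504.12175, 2025.

[KS24] T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.

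[LJ18] H. Lin and S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*, 2018.

[Pin99] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8:143–195, 1999.

[Roj03] R. Rojas. Networks of width one are universal classifiers. *IJCNN*, 2003.

[TJY+24] K. Tian, Y. Jiang, Z. Yuan, B. Peng and L. Wang. Visual autoregressive modeling: Scalable image generation via next-scale prediction. *NeurIPS*, 2024.

[VSP+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[YBR+20] C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

[ZKR+17] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

[ZZY26] Q. Zhou, X. Zhou and X.-S. Yang. Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597, 2026.

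## Appendix A: Conventions

Section A.1 shows that positional information is necessary. Section A.2 treats the other architectures displayed in [CLL+25]. Section A.3 treats a conditional reading of their theorem.

### A.1 Positional Embeddings are Necessary

Suppose that every block has $E=0$. A block then commutes with permutations of the tokens. So [CLL+25, Lemma 5.1] fails for targets without this symmetry.

The VAR theorem fails as well. Let $n\ge2$, and let all rows of the $\Phi_i$ sum to one. Every layer then preserves the property that all tokens are equal; the same invariance is used in [FHP26, Appendix A]. Take $g_i=\Phi_i$, so that $\epsilon_{1,i}=0$. Let $f_i$ be the identity for $i<r$, and let $f_r$ be a constant matrix $B$ with $|B_1-B_2|=1$. Assumption 5.2 holds, but every output is at distance at least $1/2$ from $B$. The claimed bound therefore fails once the $\epsilon_{2,i}$ are small.

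### A.2 Variants of the Architecture

The proof of Theorem 5.1 uses only that each token is a fixed nonzero multiple of $x$ just before $E$ is added. In either standard case of Section 3.2, this survives the following changes.

- **Pyramid interpolation** [CLL+25, Definition 3.4] enlarges every current token map and prepends $x$. All tokens remain positive multiples of $x$.
- **Attention without a skip connection** [CLL+25, Definition B.3] has $d\times d$ weights. With $W_Q=W_K=0$ and $W_V=I$, it replaces every token by the mean, which is again a positive multiple of $x$. In this variant we add $E$ after the last attention layer.

If only one feed-forward layer is allowed per block, as in [CLL+25, Definition 3.8], Part 2 of Theorem 5.1 applies.

### A.3 The Conditional Reading

One may instead take the existence of good blocks as a hypothesis. Suppose that $|f_i-\tau_i|\le\epsilon_{2,i}$ and $|g_i-\Phi_i|\le\epsilon_{1,i}$ pointwise, and that each $f_i\circ g_i$ is $K_2$-Lipschitz with $K_2>2$. Only the telescoping argument of [CLL+25] then remains, and it holds with or without embeddings.

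Let $U$ and $V$ be the states of the network and of the target before stage $i$. Inserting $f_i(\Phi_iU)$ and $f_i(g_i(U))$ gives
$$|\tau_i(\Phi_iU)-f_i(g_i(V))|\le\epsilon_{2,i}+K_{1,i}\epsilon_{1,i}+K_2|U-V|.$$
Initially $U=V$, and $\sum_{j=0}^{r-1}K_2^j\le K_2^r$. By induction, the final error is at most $K_2^r\max_i(K_{1,i}\epsilon_{1,i}+\epsilon_{2,i})$.
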